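\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DS}{\mathscr{DS}_1}
\newcommand{\ep}{\varepsilon}

\title{A Single-equation Stein--Laplace Characterization of the Pareto Distribution and its Least Favourable Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest Stein--Laplace test for the Pareto distribution estimates one signed integral, in which departures from the model can cancel. This article asks when they cannot, and how small the integral can then be. We prove that it vanishes only at the Pareto distribution if the survival function is submultiplicative or supermultiplicative, that is, if $\log X$ is new better or new worse than used. A monotone mean residual life does not suffice. In each of the two classes we find the exact minimum of the departure at every small Kolmogorov distance, its unique minimizer, and the limiting minimum power of the test. A boundary case gives the tight bound for exponential approximation in these classes near the exponential law; its leading constant is $1$, against Daley's $\sqrt2$ for wider classes. Finally, on standardized data the Pitman efficiency of the test relative to the Hollander--Proschan test, over all regular alternatives in these classes, has infimum $605/848$ and no upper bound.
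\end{abstract}

\section{Introduction}
The Pareto distribution $P(\alpha)$, with survival function $x^{-\alpha}$ on $[1,\infty)$, is a standard model for incomes, city sizes and large claims. Many goodness-of-fit (gof) tests for it start from a characterization. A characterization usually consists of infinitely many equations, and an integral-type test adds them up to one. The result is easy to compute and to calibrate, but the one remaining equation need not characterize anything.

\citet{BK} applied the Laplace transform to the Stein-type fixed-point identity of \citet{BE}. Let $X\ge1$ have distribution function $F$ with $0<\E\log X<\infty$. Call $\alpha=1/\E\log X$ the index of $F$; it is the limit of the maximum likelihood estimator $\hat\alpha$. Their discrepancy is
\[
R_F(t)=\E\bigg(\frac{\alpha+1}{X}\cdot\frac{e^{-t}-e^{-tX}}{t}\bigg)-\E e^{-tX},\qquad t>0,
\]
and their first departure measure and test statistic are
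\[
\Delta_1(F)=\int_0^\infty R_F(t)\,dt=\E\,\frac{(\alpha+1)\log X-1}{X},\qquad
\DS=\frac1n\sum_{i=1}^n\frac{(\hat\alpha+1)\log X_i-1}{X_i}.
\]
They state that $\Delta_1(F)=0$ only for Pareto $F$. Without a restriction on $F$ this is false (Proposition~\ref{blind} below). Indeed, \citet{BEK} have since introduced a related signed statistic and found alternatives against which it is not consistent. We ask the converse question. \emph{On which nonparametric classes does the one equation $\Delta_1(F)=0$ characterize the Pareto distribution, and which alternatives in those classes come closest to satisfying it?}

The answer involves ageing properties of $\log X$. Put $\bar F=1-F$. Let $\mathcal C^{+}$ and $\mathcal C^{-}$ consist of the distributions as above, atoms being allowed, that satisfy
\[
\bar F(xy)\le\bar F(x)\bar F(y)\qquad\text{and}\qquad \bar F(xy)\ge\bar F(x)\bar F(y),\qquad x,y\ge1,
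\]
respectively. Thus $\log X$ is new better than used (NBU) or new worse than used (NWU). We show that $\Delta_1$ characterizes the Pareto distribution in $\mathcal C^+\cup\mathcal C^-$. Our main result identifies the alternatives that minimize $|\Delta_1|$ at a given small Kolmogorov distance from $P(\alpha)$. They are Pareto variables whose values below a threshold have been rounded up to the threshold, in $\mathcal C^+$, or down to $1$, in $\mathcal C^-$.

Several earlier ideas are involved. If $\mathscr L$ is the Laplace transform of $W=\alpha\log X$, then $-\Delta_1(F)$ is the derivative of $(1+z)\mathscr L(z)$ at $z=1/\alpha$. This derivative underlies the exponentiality tests of \citet{BH}. The inequality $(1+z)\mathscr L(z)\le1$ holds in all the usual classes of positive ageing \citep{Kl}. The sign of the derivative is a finer matter, belonging to the Laplace transform ratio order of \citet{SW}, and it turns out to separate these classes. The device of integrating the NBU inequality goes back to \citet{HP}.

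The extremal problem has a classical counterpart, in which $|\Delta_1|$ is replaced by $\rho=|\E W^2/2-1|$. For variables that are new better or worse than used in expectation (NBUE, NWUE), \citet{BG} bounded the Kolmogorov distance to the exponential law by a multiple of $\sqrt\rho$. \citet{Da} found the tight bounds, which behave like $\sqrt{2\rho}$, and \citet{PR} treated the Wasserstein distance by Stein's method. We know of no earlier tight bound for the NBU or NWU class. Our theorem provides it for small $\rho$, as the case $\alpha=\infty$.

Section~\ref{char} proves the characterization, and Section~\ref{least} solves the extremal problem. Section~\ref{asy} derives the minimum power of $\DS$ and an efficiency bound in the manner of \citet{HL}. Section~\ref{ill} gives illustrations, and Section~\ref{con} concludes.

The following notation is used throughout. We put
\[
s=1/\alpha,\qquad b=1+s,\qquad S(x)=\mathbb P(W>x),\qquad f(x)=S(x)-e^{-x}.
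\]
Integrals without limits are over $(0,\infty)$, $\|\cdot\|$ is the norm of $L^1(0,\infty)$, and $\mathbb I$ denotes an indicator. Hence $\int S=1$, $\int f=0$, and $\sup|f|$ is the Kolmogorov distance between $F$ and $P(\alpha)$. The letter $\ep$ stands for a sign $\pm1$, and $\Phi$ is the standard normal distribution function.

\section{Characterization by a Single Equation}\label{char}
Define
\[
\delta(x,y)=S(x)S(y)-S(x+y),\qquad x,y\ge0.
\]
Let $\mathcal S^\ep$ be the set of survival functions on $[0,\infty)$ with mean one and $\ep\delta\ge0$, so that $F\in\mathcal C^\ep$ means $S\in\mathcal S^\ep$. We have $\Delta_1(F)=\E\gamma_s(W)$, where
\[
\gamma_s(w)=(bw-1)e^{-sw},\qquad \gamma_s'(w)=(1+2s-sbw)e^{-sw}.
\]
The function $\gamma_s$ has mean zero under the standard exponential law. Since $\int f=0$, it follows that
\begin{equation}\label{J}
\Delta_1(F)=\int\gamma_s'f=sJ_s(S),\qquad J_s(S):=\int k_sf,
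\end{equation}
where $k_s=(\gamma_s'-\gamma_s'(0))/s$, that is,
\[
k_s(w)=-(1+2s)\int_0^we^{-sx}\,dx-bwe^{-sw}.
\]
The last formula also makes sense for $s=0$, and gives $J_0(S)=2-\E W^2$. All statements on $J_s$ include this case, under the assumption $\int xS(x)\,dx<\infty$.

We begin with an identity that does not require $S$ to be monotone.

\begin{lem}\label{id}
Let $S:[0,\infty)\to[0,1]$ be measurable with $\int S=1$, and put
\[
G=\int e^{-sx}S(x)\,dx,\quad A=\iint e^{-s(x+y)}\delta(x,y)\,dx\,dy,\quad B=\iint e^{-sx}\delta(x,y)\,dx\,dy.
\]
Then $sB=bG-1=b\int e^{-sx}f(x)\,dx$, and
\begin{equation}\label{key}
J_s(S)=bA+(1-sG)B=bA+\frac{B-s^2B^2}{b}.
\end{equation}
\end{lem}
\begin{proof}
Put $H=\int xe^{-sx}S(x)\,dx$, so that $A=G^2-H$. If $s=0$, then $A=B=1-H=J_0/2$. If $s>0$, then $B=G-(1-G)/s$, which is the first claim. Moreover,
\[
sJ_s(S)=(1+2s)G-sbH-1=sb(G^2-H)+(1-sG)(bG-1).
\]
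Divide by $s$, and note that $b(1-sG)=1-s^2B$.
\end{proof}

The next lemma inverts the linearization of the lack-of-memory equation.

\begin{lem}\label{inv}
Let $v\in L^1(0,\infty)$ with $\int v=0$, and put
\[
V(y)=\int e^{-sx}v(x+y)\,dx,\qquad Tv(y)=\frac{v(y)}b+V(0)e^{-y}-V(y).
\]
Then $\|v\|\le2b^2\|Tv\|$.
\end{lem}
\begin{proof}
We may assume that $\varphi=Tv$ is integrable. Put $Z(y)=V(y)-V(0)e^{-y}$, so that $v=b(\varphi+Z)$ and $Z(0)=0$. From $V'=sV-v$ we get $Z'=-Z-b\varphi+bV(0)e^{-y}$. Solving for $Z$ gives
\[
v(y)=b\varphi(y)-b^2\int_0^ye^{x-y}\varphi(x)\,dx+b^2V(0)\,ye^{-y}.
\]
The condition $\int v=0$ yields $b^2V(0)=(b^2-b)\int\varphi$. Hence $\|v\|\le(b+b^2+b^2-b)\|\varphi\|$.
\end{proof}

\begin{lem}\label{bounds}
If $S\in\mathcal S^\ep$ and $s\ge0$, then
\begin{equation}\label{L1}
\|f\|\le6b^2|B|\le6b^2e^s\,\ep J_s(S),
\end{equation}
and
\begin{equation}\label{point}
\sup|f|^2\le\|f\|,\qquad -\frac{\|f\|}2\le\ep f(x)\le\frac{\|f\|}x,\quad x>0.
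\end{equation}
\end{lem}
\begin{proof}
The function
\begin{equation}\label{r}
r(y)=\int e^{-sx}\delta(x,y)\,dx=GS(y)-\int e^{-sx}S(x+y)\,dx
\end{equation}
satisfies $\ep r\ge0$ and $\|r\|=|B|$. Substituting $S(y)=e^{-y}+f(y)$ gives $r=Tf+(sB/b)f$. As $\|f\|\le2$, we have $\|Tf\|\le3|B|$, and Lemma~\ref{inv} gives the first inequality in \eqref{L1}. The second follows from \eqref{key}, because $\ep A\ge0$, $\ep B\ge0$ and $1-sG=\E e^{-sW}\ge e^{-s}$.

The positive and negative parts of $f$ both have integral $\|f\|/2$. If $f(x)=u>0$, then $u\le x$ and $f(x-y)\ge u-y$ for $0\le y\le u$. If $f(x)=-u<0$, then $f(x+y)\le y-u$ for $y\ge0$. In either case $u^2/2\le\|f\|/2$.

Integrating $\ep\delta(x,y)\ge0$ over $y>0$ gives $\ep f(x)\ge\ep\int_x^\infty f\ge-\|f\|/2$. Integrating $\ep\delta(y,x-y)\ge0$ over $0<y<x$ gives
\[
\ep xf(x)\le\int_0^x\big(S(y)+e^{-y}\big)\,\ep f(x-y)\,dy\le\|f\|.\qedhere
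\]
\end{proof}

\begin{thm}\label{T1}
Let $F\in\mathcal C^\ep$ have index $\alpha$. Then
\[
\frac{se^{-s}}{6b^2}\,\|f\|\le\ep\Delta_1(F)\le(1+2s)\|f\|.
\]
In particular, $\Delta_1(F)=0$ if and only if $F=P(\alpha)$. If $F\ne P(\alpha)$, then $\ep R_F(t)>0$ for every $t>0$.
\end{thm}
\begin{proof}
The bounds follow from \eqref{J}, \eqref{L1} and $|\gamma_s'|\le1+2s$. By Fubini's theorem,
\[
R_F(t)=t\int_1^\infty e^{-tu}\big(F^\circ(u)-F(u)\big)\,du,\qquad F^\circ(u)=(\alpha+1)\,\E\,\frac{\min(X,u)-1}{X}.
\]
For $u=e^{sy}$ we have $\E(\min(X,u)/X)=1-s\int e^{-sx}S(x+y)\,dx$, while $\E(1/X)=1-sG$. Equation~\eqref{r} and Lemma~\ref{id} now give
\[
F^\circ(u)-F(u)=sB\,F(u)+b\,r(y).
\]
Hence $\ep R_F(t)\ge s|B|\,\E e^{-tX}$. If $F\neq P(\alpha)$, then $B\ne0$ by \eqref{L1}.
\end{proof}

On these classes, therefore, nothing cancels in $\Delta_1$. Its absolute value is the $L^1$ norm of $R_F$, and it is comparable to the Wasserstein distance $\|f\|$ between $W$ and the exponential law. The other usual ageing classes behave differently.

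\begin{prop}\label{blind}
For every $\alpha>0$ there is an absolutely continuous non-Pareto $F$ of index $\alpha$ such that $\Delta_1(F)=0$ and $\log X$ has nonincreasing mean residual life. The same holds with nondecreasing mean residual life. In particular, the characterization fails in the NBUE and NWUE classes.
\end{prop}
\begin{proof}
For $w_0\ge0$ put
\[
m(w)=1-\frac\ep2\big(1-e^{-(w-w_0)_+}\big),\qquad S(w)=\frac1{m(w)}\exp\bigg(-\int_0^w\frac{dx}{m(x)}\bigg).
\]
This is a survival function with hazard rate $(1+m')/m\in[1/3,3]$, and $\int_w^\infty S=m(w)S(w)$. So its mean is one, and its mean residual life $m$ is monotone and nonconstant. Write $\gamma_s=\phi-\phi'$ with $\phi(w)=we^{-sw}$. Integration by parts gives $\E\phi(W)=1+\int\phi''mS$ and $\E\phi'(W)=1+\int\phi''S$, whence
\[
\Delta_1(F)=s\int(2-sw)e^{-sw}\big(1-m(w)\big)S(w)\,dw.
\]
This is continuous in $w_0$, and $\ep\Delta_1(F)<0$ for $w_0=2/s$. For $w_0=0$ the hazard rate is $(2-\ep e^{-w})/(2-\ep+\ep e^{-w})$, which increases if $\ep=1$ and decreases if $\ep=-1$. Then $F\in\mathcal C^\ep$, and $\ep\Delta_1(F)>0$ by Theorem~\ref{T1}. Some intermediate $w_0$ gives $\Delta_1(F)=0$.
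\end{proof}

\section{Least Favourable Alternatives}\label{least}
For small $d>0$ define the survival functions
\[
S_d^{+}(x)=\begin{cases}1,&x<a_*,\\ e^{-\lambda_*x},&x\ge a_*,\end{cases}
\qquad\qquad
S_d^{-}(x)=\begin{cases}1-d,&x<a_*,\\ e^{-\lambda_*x},&x\ge a_*.\end{cases}
\]
In the first case $e^{-a_*}=1-d$, and in the second $e^{-\lambda_*a_*}=1-d$. In both, $\lambda_*$ is chosen to make the mean one; in the second case $\lambda_*=(1-d)(1-\log(1-d))$. The failure rate average $-x^{-1}\log S_d^\ep(x)$ is nondecreasing for $\ep=1$ and nonincreasing for $\ep=-1$. Hence $S_d^\ep\in\mathcal S^\ep$.

With $f_*(x)=S_d^\ep(x)-e^{-x}$, direct expansion gives
\begin{equation}\label{star}
a_*=d+O(d^2),\qquad \lambda_*=1+O(d^2),\qquad M_*:=\int_0^{a_*}f_*=\frac{\ep d^2}2+O(d^3),
\end{equation}
and $\sup|f_*|=d$ for small $d$. On the scale of $X$, these are the rounded Pareto laws described in the Introduction.

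\begin{thm}\label{T2}
For every $s_0>0$ there is $d_0>0$ with the following property. Let $0\le s\le s_0$ and $0<d\le d_0$, and let $S\in\mathcal S^\ep$ satisfy $\sup|f|\ge d$. Then
\[
|J_s(S)|\ge|J_s(S_d^\ep)|=\kappa_sd^2+O(d^3),\qquad \kappa_s=1+\frac{2+s}{2(1+s)^2},
\]
and equality holds only for $S=S_d^\ep$.
\end{thm}

By \eqref{J}, the least value of $|\Delta_1(F)|$ over all $F\in\mathcal C^\ep$ of index $\alpha$ at distance at least $d$ from $P(\alpha)$ is thus attained at exactly one distribution. It equals $c_\alpha d^2+O(d^3)$, where
\begin{equation}\label{calpha}
c_\alpha=s\kappa_s=s+\frac{b^2-1}{2b^2}=\frac1\alpha+\frac{2\alpha+1}{2(\alpha+1)^2}.
\end{equation}

\begin{proof}
The positive constants $c$ and $C$, and those in $O$-terms, depend only on $s_0$. We take $d$ small in terms of them, and write $J=J_s$ and $S_*=S_d^\ep$. The proof has five stages.

\medskip\noindent\emph{1. Functions with an exponential tail.}
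For $(a,M)$ near $(0,0)$, define $\lambda=\lambda(a,M)$ by $e^{-\lambda a}/\lambda=e^{-a}-M$, and put
\[
\Psi(a,M)=\int_a^\infty k_s(x)\big(e^{-\lambda x}-e^{-x}\big)\,dx.
\]
By the implicit function theorem $\lambda$ is smooth, with $\lambda(a,0)=1$ and $\lambda(0,M)=1/(1-M)$. So $\Psi$ is smooth in $(s,a,M)$, $\Psi(a,0)=0$, and
\[
\partial_M\Psi(0,0)=-\int k_s(x)\,xe^{-x}\,dx=2\kappa_s\ge2.
\]
Consequently, near the origin,
\begin{equation}\label{Psi}
\partial_M\Psi\ge1,\qquad|\partial_a\Psi|\le C|M|.
\end{equation}
We have $J(S_*)=\int_0^{a_*}k_sf_*+\Psi(a_*,M_*)$. This is smooth in $(s,d)$ up to $d=0$, and by \eqref{star} it equals $\ep\kappa_sd^2+O(d^3)$. In particular, $\ep J(S_d^\ep)$ is strictly increasing for small $d$.

\medskip\noindent\emph{2. Location of the largest deviation.}
Suppose that $\ep J(S)\le\ep J(S_*)$. We must show that $S=S_*$. By Lemma~\ref{bounds}, $\|f\|\le Cd^2$ and $d':=\sup|f|\le Cd$. By the monotonicity just proved, the supposition also holds with $d'$ in place of $d$, and the conclusion $S=S_{d'}^\ep$ would force $d'=d$. We may therefore assume that $\sup|f|=d$.

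By \eqref{point}, $\ep f\ge-Cd^2$ everywhere and $\ep f(x)\le d/2$ for $x\ge2Cd$. Since $S$ is nonincreasing and right-continuous, there is $x_0\in[0,2Cd]$ such that
\[
S(x_0-)=e^{-x_0}+d\quad\text{if }\ep=1,\qquad\quad S(x_0)=e^{-x_0}-d\quad\text{if }\ep=-1.
\]
In the first case $x_0\ge a_*$, because $S\le1$, and we put $h=x_0-a_*$. In the second we put $h=x_0$. In both cases let
\[
a=a_*+h=O(d),\qquad M=\int_0^af=O(d^2),\qquad\lambda=\lambda(a,M)=1+O(d^2).
\]
Define $\tilde S(x)=S(x)$ for $x<a$ and $\tilde S(x)=e^{-\lambda x}$ for $x\ge a$. This function need not be monotone, but $\int\tilde S=1$, so Lemma~\ref{id} applies to it. A tilde will mark the quantities computed from $\tilde S$.

\medskip\noindent\emph{3. Comparison on $[a,\infty)$.}
Put $u=S-\tilde S$. We claim that
\begin{equation}\label{tail}
\ep\big(J(S)-J(\tilde S)\big)\ge c\|u\|.
\end{equation}
We start from
\begin{equation}\label{diff}
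\delta(x,y)-\tilde\delta(x,y)=S(x)u(y)+u(x)\tilde S(y)-u(x+y).
\end{equation}
As $u=0$ on $[0,a)$, the integral of $|\delta-\tilde\delta|$ over the strip $x<a$ is at most $2a\|u\|$. By symmetry the same holds for the strip $y<a$. On $\Omega=[a,\infty)^2$ we have $\tilde\delta=0$ and $\ep\delta\ge0$. Therefore
\begin{equation}\label{AB}
\ep(A-\tilde A)\ge-4a\|u\|,\qquad \ep(B-\tilde B)\ge B_\Omega-4a\|u\|,
\end{equation}
where $B_\Omega=\iint_\Omega e^{-sx}|\delta(x,y)|\,dx\,dy$.

To bound $B_\Omega$ from below, let $v(y)=u(a+y)$, so that $\int v=0$ and $\|v\|=\|u\|$. Let $V$ be as in Lemma~\ref{inv}. The function $r_a(y)=\int e^{-sx}\delta(a+x,a+y)\,dx$ has norm $e^{sa}B_\Omega$. By \eqref{diff},
\[
r_a(y)=v(y)\int e^{-sx}S(a+x)\,dx+V(0)e^{-\lambda(a+y)}-V(a+y).
\]
Compare this with $Tv$ term by term. The integral equals $1/b+O(d)$. Next, $|V(0)|\le\|v\|$ and $\int|e^{-\lambda(a+y)}-e^{-y}|\,dy=O(d)$. Finally, $\|V'\|=\|sV-v\|\le2\|v\|$, so that $\|V(a+\cdot)-V\|\le2a\|v\|$. Thus $\|r_a-Tv\|\le Cd\|v\|$, and Lemma~\ref{inv} yields $B_\Omega\ge c\|u\|$.

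By \eqref{key},
\[
J(S)-J(\tilde S)=b(A-\tilde A)+\frac{1-s^2B-s^2\tilde B}{b}\,(B-\tilde B).
\]
Both $sB$ and $s\tilde B$ are $O(d^2)$ by Lemma~\ref{id}, since $\|\tilde f\|\le\|f\|+|M|$. Together with \eqref{AB} and $a=O(d)$, this proves \eqref{tail}.

\medskip\noindent\emph{4. Comparison on $[0,a)$.}
We claim that there is $\tau\ge dh$ such that
\begin{equation}\label{head}
\ep(M-M_*)\ge\frac\tau3,\qquad\big\|f\,\mathbb I_{[0,a)}-f_*\,\mathbb I_{[0,a_*)}\big\|\le C\tau.
\end{equation}

Let $\ep=1$, and put $p=S(a-)=e^{-a}+d$. The NBU inequality gives $S(x)S(a-x)\ge p$ for almost all $x\in(0,a)$, and hence $S(x)+S(a-x)\ge2\sqrt p$. It follows that $M\ge\mu(a)$, where
\[
\mu(z)=z\sqrt{e^{-z}+d}-1+e^{-z}.
\]
Now $\mu(a_*)=M_*$, and for $0\le z\le a$,
\[
\mu'(z)=\Big(1+\frac{d-z}2\Big)-\frac z2-(1-z)+O(d^2)=\frac d2+O(d^2).
\]
So the first part of \eqref{head} holds with $\tau=dh$. For the second, note that $|f-f_*|\le1-p\le h$ on $[0,a_*)$ and $|f|\le d$ on $[a_*,a)$.

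Let $\ep=-1$, and put $p=S(h)=e^{-h}-d$ and $\eta=\int_h^a(p-S)\ge0$. For $0\le x\le h$ the NWU inequality gives
\[
S(x)+S(h-x)\le1+S(x)S(h-x)\le1+p.
\]
It follows that $M\le\nu(h)-\eta$, where
\[
\nu(z)=\frac z2\big(1+e^{-z}-d\big)+a_*\big(e^{-z}-d\big)-1+e^{-a_*-z}.
\]
Now $\nu(0)=M_*$, and for $0\le z\le h$,
\[
\nu'(z)=\Big(1-z-\frac d2\Big)-a_*-(1-a_*-z)+O(d^2)=-\frac d2+O(d^2).
\]
So the first part of \eqref{head} holds with $\tau=dh+\eta$. The difference in the second part is at most $2d$ in absolute value on $[0,h)\cup[a_*,a)$, a set of length at most $2h$. On $[h,a_*)$ its absolute value is $1-d-S\le h+(p-S)$. This proves \eqref{head}.

\medskip\noindent\emph{5. Conclusion.}
We have $J(\tilde S)=\int_0^ak_sf+\Psi(a,M)$, and $|k_s|\le Cd$ on $[0,a]$. By \eqref{Psi} and \eqref{head},
\[
\ep\big(J(\tilde S)-J(S_*)\big)\ge\frac\tau3-Cd\tau-Cd^2h\ge\frac\tau4.
\]
Adding \eqref{tail} gives $0\ge\ep(J(S)-J(S_*))\ge c\|u\|+\tau/4$. Hence $\|u\|=\tau=h=0$. By \eqref{head}, $S=S_*$ almost everywhere on $[0,a_*)$, so $M=M_*$ and $\lambda=\lambda_*$. Thus $S=S_*$ almost everywhere, and everywhere by right-continuity.
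\end{proof}

The case $s=0$ is a result on exponential approximation.

\begin{cor}\label{daley}
Let $Y$ be standard exponential, and let $\rho>0$ be sufficiently small. Among NBU variables $W$ with $\E W=1$ and $|\E W^2/2-1|=\rho$, the Kolmogorov distance to $Y$ has a unique maximizer in law. It is $\max(Y,\beta)$ rescaled to mean one, and the maximum $d$ is given by
\[
\rho=1-\frac{\beta^2/2+(1+\beta)e^{-\beta}}{(\beta+e^{-\beta})^2},\qquad d=1-\exp\Big(-\frac{\beta}{\beta+e^{-\beta}}\Big).
\]
Among NWU variables the unique maximizer is $Y\,\mathbb I(Y>\beta)$ rescaled to mean one, with
\[
\rho=\frac{e^\beta(1+\beta+\beta^2/2)}{(1+\beta)^2}-1,\qquad d=1-e^{-\beta}.
\]
In both cases $\beta>0$ is small and $d=\sqrt\rho+O(\rho)$.
\end{cor}
\begin{proof}
By Stage 1, there is a small $d$ with $|J_0(S_d^\ep)|=2\rho$. By Theorem~\ref{T2}, any $S\in\mathcal S^\ep$ with this value of $|J_0|$ and $\sup|f|\ge d$ equals $S_d^\ep$. The formulas follow by computing two moments, with $\beta=\lambda_*a_*$. The expansion follows from $\kappa_0=2$.
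\end{proof}

The extremal laws have monotone failure rate averages, so Theorem~\ref{T2} and Corollary~\ref{daley} are tight in those smaller classes as well. Assuming a density does not improve the bounds. Indeed, the jump of $-\log S_d^\ep$ can be replaced by a steep linear piece. After rescaling, the law stays in $\mathcal S^\ep$, and $J_s$ and $\sup|f|$ change arbitrarily little.

The signed statistic of \citet{BEK} estimates
\[
\alpha-(\alpha+2)\,\E X^{-2}=\alpha\int_0^{2/\alpha}zJ_z(S)\,dz,
\]
where the identity follows from $\gamma_z(w)=-\partial_z[(1+z)e^{-zw}]$. Since $d_0$ is uniform on $[0,s_0]$, the same two laws are the unique minimizers for that departure measure.

\section{Asymptotic Theory}\label{asy}
Let $X_1,\dots,X_n$ be independent with a common distribution, and put $W_i=\alpha\log X_i$. Under $P(\alpha)$, the proof of Theorem 2 of \citet{BK} gives, in our notation,
\begin{equation}\label{lin}
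\sqrt n\,\DS=\frac1{\sqrt n}\sum_{i=1}^n\xi(W_i)+o_P(1),\qquad\xi(w)=\gamma_s(w)-\frac{w-1}{b^2}.
\end{equation}
The summands are centred, with variance
\[
\sigma_\alpha^2=\frac{1+2s+2s^2}{(1+2s)^3}-\frac1{b^4}.
\]
For fixed $q>0$ we consider the test that rejects when $\sqrt n\,|\DS|>q\sigma_{\hat\alpha}$. Its asymptotic level is $2\Phi(-q)$.

\subsection{Consistency and minimum power of the test statistic $\DS$}
\begin{thm}\label{T3}
The test is consistent against every non-Pareto $F\in\mathcal C^+\cup\mathcal C^-$. Further, fix $\alpha>0$, $\omega>0$ and $K>6$. Let $\mathcal A_n$ consist of all $F\in\mathcal C^\ep$ of index $\alpha$ with $\E W^3\le K$ and $\sup|f|\ge\omega n^{-1/4}$. Then
\[
\lim_{n\to\infty}\ \inf_{F\in\mathcal A_n}\mathbb P_F\big(\sqrt n\,|\DS|>q\sigma_{\hat\alpha}\big)
=\Phi\Big(\frac{c_\alpha\omega^2}{\sigma_\alpha}-q\Big)+\Phi\Big(-\frac{c_\alpha\omega^2}{\sigma_\alpha}-q\Big).
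\]
\end{thm}
\begin{proof}
Almost surely $\hat\alpha\to\alpha$ and $\DS\to\Delta_1(F)$, so consistency follows from Theorem~\ref{T1}.

Take any $F_n\in\mathcal A_n$. The statistic is a smooth function of the sample means of $\log X$, $(\log X)/X$ and $1/X$. These variables have uniformly bounded third moments, and the first has mean $1/\alpha$. Hence $\sqrt n(\DS-\Delta_1(F_n))$ is tight, and $\hat\alpha\to\alpha$ in probability. Pass to a subsequence along which $\sqrt n\,|\Delta_1(F_n)|$ has a limit $L\le\infty$. By Theorem~\ref{T2}, $L\ge c_\alpha\omega^2$.

If $L=\infty$, the power tends to one. Otherwise $F_n\to P(\alpha)$ weakly, by Theorem~\ref{T1}. The means and covariances of the three variables then converge to their null values. Lyapunov's theorem and the delta method show that $\sqrt n(\DS-\Delta_1(F_n))$ converges in law to $N(0,\sigma_\alpha^2)$. The power therefore tends to $\Phi(L/\sigma_\alpha-q)+\Phi(-L/\sigma_\alpha-q)$, which increases with $L$.

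Finally, the laws given by $S_d^\ep$ with $d=\omega n^{-1/4}$ have $\E W^3\to6$. So they belong to $\mathcal A_n$ for large $n$, and for them $L=c_\alpha\omega^2$.
\end{proof}

\subsection{Pitman efficiency of the test statistic $\DS$}
The natural competitor on $\mathcal C^\pm$ is the test of \citet{HP}, which was designed for NBU alternatives, applied to the $\log X_i$. Its statistic is
\[
HP_n=\frac14-\frac1{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}\mathbb I(X_i>X_jX_k).
\]
Under $P(\alpha)$, Hoeffding's projection gives \eqref{lin} for $HP_n$, with $\xi$ replaced by $\zeta(w)=we^{-w}-1/4$. The variance of $\zeta(W)$ is $5/432$.

A \emph{regular alternative} is a family $(F_\theta)_{0\le\theta<\theta_0}$ in $\mathcal C^\ep$ with $F_0=P(\alpha)$ that is differentiable in quadratic mean at $\theta=0$. We write its score $\ell$ as a function of $w=\alpha\log x$, where $\alpha$ is now the null value. We require that $\ell$ is not a multiple of $1-w$, the score of the Pareto family itself. By Le Cam's third lemma \citep[Chapter 6]{vdV}, at $\theta=n^{-1/2}$ the normal limits of $\sqrt n\,\DS$ and $\sqrt n\,HP_n$ are shifted by the null expectations $\E(\xi\ell)$ and $\E(\zeta\ell)$. The Pitman efficiency of $\DS$ relative to $HP_n$ is therefore
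\[
\mathrm{ARE}=\frac{5}{432\,\sigma_\alpha^2}\bigg(\frac{\E(\xi\ell)}{\E(\zeta\ell)}\bigg)^2.
\]

\begin{thm}\label{T4}
Let $\alpha\ge1$. Over all regular alternatives in $\mathcal C^\ep$,
\[
\inf\mathrm{ARE}=\frac{5c_\alpha^2}{108\,\sigma_\alpha^2},\qquad\sup\mathrm{ARE}=\infty.
\]
\end{thm}
\begin{proof}
Put $g(x)=\ep e^x\int_x^\infty\ell(w)e^{-w}\,dw$. This function is continuous, and it is $O(e^{x/2})$ by the Cauchy--Schwarz inequality. Differentiability in quadratic mean gives
\[
\mathbb P_\theta(\alpha\log X>x)=e^{-x}\big(1+\ep\theta g(x)\big)+o(\theta).
\]
Since $F_\theta\in\mathcal C^\ep$, it follows that
\[
D(x,y):=g(x)+g(y)-g(x+y)\ge0.
\]
If $D$ vanished identically, $g$ would be linear and $\ell$ a multiple of $1-w$. Hence, for $z\ge1$,
\[
\psi(z):=\int(2-zw)e^{-zw}g(w)\,dw=z\iint e^{-z(x+y)}D(x,y)\,dx\,dy>0.
\]
Let $\hat g$ be the Laplace transform of $g$, so that $(z^2\hat g(z))'=z\psi(z)$. By Fubini's theorem, $\ep\E(\xi\ell)=\int\xi'(w)g(w)e^{-w}\,dw$, and likewise for $\zeta$. This gives $\ep\E(\zeta\ell)=\psi(2)/2$ and
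\begin{equation}\label{shift}
\ep\E(\xi\ell)=s\psi(b)+\hat g(b)-\frac{\hat g(1)}{b^2}=s\psi(b)+\frac1{b^2}\int_1^bz\psi(z)\,dz.
\end{equation}

The main step is to show that $\psi$ is nonincreasing. Put $\chi(w)=6\int_0^1ue^{-w/u}\,du$, so that $0<\chi(w)\le3e^{-w}$. Then
\[
2\int y\,\chi(w+y)\,dy-\frac{w^2}6\chi(w)=\int_0^1(12u^3-w^2u)e^{-w/u}\,du=(3-w)e^{-w},
\]
because the last integrand is the derivative in $u$ of $(3u^4-wu^3)e^{-w/u}$. Expanding $D$ and using $\int_0^wx(w-x)\,dx=w^3/6$, we obtain
\[
0\le\iint xy\,\chi(x+y)\,D\Big(\frac xz,\frac yz\Big)\,dx\,dy=\int w(3-w)e^{-w}g\Big(\frac wz\Big)\,dw=-z^2\psi'(z).
\]
All these integrals converge absolutely for $z\ge1$. As $b\le2$, Equations~\eqref{shift} and \eqref{calpha} now give $\ep\E(\xi\ell)\ge c_\alpha\psi(2)$. This proves the lower bound.

Conversely, let $g$ be Lipschitz, subadditive and not linear, with $g(0)=0$. For small $\theta$, the survival functions $\exp(-x+\ep\theta g(x))$ of $\alpha\log X$ define a regular alternative. Its score is $\ep(g-g')$, which leads back to the same $g$. The choice $g(x)=xe^{-px}$ gives $\psi(z)=2p/(z+p)^3$. Then $\psi(z)/\psi(2)\to1$ uniformly on $[1,2]$ as $p\to\infty$, so the lower bound is approached. The choice $g(x)=-(x-p)_+$ gives $z\psi(z)=pe^{-pz}$. Then \eqref{shift} yields
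\[
\frac{\ep\E(\xi\ell)}{\psi(2)}\ge\frac2{b^2}\int_1^be^{p(2-z)}\,dz\longrightarrow\infty\qquad\text{as }p\to\infty.\qedhere
\]
\end{proof}

In their data analysis, \citet{BK} first replace each $X_i$ by $X_i^{\hat\alpha}$. For this standardized version the bound does not depend on the parameter.

\begin{cor}
Let $\DS$ be computed from $X_1^{\hat\alpha},\dots,X_n^{\hat\alpha}$. For every $\alpha>0$, its Pitman efficiency relative to $HP_n$ over the regular alternatives in $\mathcal C^\ep$ has infimum $605/848\approx0.713$ and is unbounded above.
\end{cor}
\begin{proof}
The statistic is $n^{-1}\sum_i\gamma_1(W_i/\overline W)$, where $\overline W$ is the sample mean. Under the null hypothesis $\E(W\gamma_1'(W))=1/4$, so a Taylor expansion gives \eqref{lin} with $s=1$. The proof of Theorem~\ref{T4} applies with $c_1=11/8$ and $\sigma_1^2=53/432$.
\end{proof}

\section{Illustrations}\label{ill}
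\noindent\textbf{Illustration 1.}
If $F$ has hazard rate $h$ and $xh(x)$ is nondecreasing, then $\log X$ has nondecreasing hazard rate, and $F\in\mathcal C^+$. This covers many of the alternatives simulated by \citet{BK}. Among them are the tilted Pareto, Benini and Dhillon laws, the shifted Rayleigh, half-normal and linear failure rate laws, and the shifted gamma and Weibull laws with shape at least one. Theorem~\ref{T3} proves consistency against all of them. Table~\ref{tab} gives three values of the efficiency, obtained from \eqref{shift}.

\begin{table}[ht]
\centering
\caption{Pitman efficiency of the standardized $\DS$ relative to $HP_n$.}\label{tab}
\begin{tabular}{lccc}
\hline
Law of $\log X$ & $g(x)$ & $\psi(z)$ & ARE\\ \hline
Weibull & $-x\log x$ & $z^{-2}$ & $1.08$\\
Makeham & $1-x-e^{-x}$ & $z^{-1}(z+1)^{-2}$ & $1.16$\\
Linear failure rate & $-x^2/2$ & $z^{-3}$ & $1.51$\\ \hline
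\end{tabular}
\end{table}

\noindent\textbf{Illustration 2.}
Provided that $0<\E\log X<\infty$, the class $\mathcal C^-$ contains two common models for approximate power laws. The first is any mixture of the laws $P(\alpha)$ over $\alpha$, by Chebyshev's association inequality. The second is the stationary law of random growth with a floor, $X_{k+1}=\max(1,A_{k+1}X_k)$, where the $A_k>0$ are independent and identically distributed with $\E\log A_k<0$. Here $\log X$ is distributed as the maximum of a random walk. Restarting the walk when it first exceeds a given level yields the NWU inequality. In both models, $\Delta_1(F)<0$ unless $F$ is exactly Pareto.

\section{Conclusion and Open problems}\label{con}
The integral-type Stein--Laplace test is not omnibus, but it detects every submultiplicative or supermultiplicative departure from the Pareto law, and its sign distinguishes the two. Within either class, its worst case in Kolmogorov distance is a rounding of the smallest observations, which it detects at the rate $n^{-1/4}$.

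Theorem~\ref{T2} is proved only for small $d$, and we have not computed $d_0$. Some restriction is necessary. For $d=1-e^{-\beta}$, the geometric law on $\{0,1,\dots\}$ with mass $d$ at zero is NWU. After rescaling to mean one, it has $\sup|f|\ge d$ and $\rho=(e^\beta-1)/2$. This is smaller than the value for $S_d^-$ once $e^\beta>(1+\beta)^2$. The extremal laws for the full range of $d$ remain unknown.

The exact infimum in Theorem~\ref{T4} for the unstandardized statistic with $\alpha<1$ is also open. So is the least favourable alternative when the lower endpoint of the support has to be estimated.

\end{document}
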